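# A First-Moment Threshold for History-Gradient Batch Size Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

AbaSVRG and AbaSPIDER set the batch size to a constant $\kappa$ divided by the average squared stochastic gradient of the preceding epoch. Known guarantees for such rules require $\kappa$ to exceed a bound on the gradient variance. We determine how small $\kappa$ can be, for regular nonconvex problems in dimension at least two. For small stepsizes, the threshold at a local minimizer with noise covariance $\Sigma$ is $(\mathbb E\|Z\|)^2$, where $Z\sim N(0,\Sigma)$. This is strictly smaller than the variance. If $\kappa$ exceeds the threshold of some minimizer, the method with uncapped batches converges almost surely to such a minimizer, at essentially the rate of exact gradient descent. If $\kappa$ is below all these thresholds, it almost surely fails to converge. At standard stepsizes we locate the threshold within a universal factor and show that it tends to zero as epochs get longer. Finally, with capped batches and small stepsizes, the error has power-law tails even under Gaussian noise.

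## 1 Introduction

Variance reduced methods such as SVRG (Johnson & Zhang, 2013) and SPIDER (Fang et al., 2018) begin every epoch with an expensive large-batch gradient. Ji et al. (2020) proposed to choose the size of this batch as

$$N=\min\{\kappa/\beta,\ c_\epsilon\sigma^2/\epsilon\},\qquad \kappa=c_\beta\sigma^2 .$$

Here $\beta$ is the average squared gradient estimate of the previous epoch, $\sigma^2$ bounds the gradient variance, and $\epsilon$ is the target accuracy. We call $\kappa$ the *gain* and the second term the *cap*.

The theorems of Ji et al. need $\kappa>\sigma^2$. The same condition underlies the recent analysis of an uncapped rule by Jastrzębski (2026). On the other hand, Ji et al. remark that $\kappa>\sigma^2/2$ is enough, and their experiments tune $\kappa$ without reference to $\sigma^2$. This raises a basic question: *how large must the gain be for the method to converge?*

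The gain matters because $\beta$ contains the noise of the previous batch. An unlucky batch makes $\beta$ large, so the next batch is smaller and noisier. There are two natural guesses for when this loop is stable. One is that the noise variance should contract in expectation. The other is that the logarithm of the batch size should drift upward. We show that the threshold for convergence lies strictly between the two.

### 1.1 Our Contributions

**A sharp threshold.** For small stepsizes, convergence is decided by the *first* moment of the noise amplification (Theorem 1). We identify all possible limits of the iterates. Saddle points are avoided, and so is every minimizer that is too noisy for the chosen gain.

**Much smaller gains for long epochs.** For the stepsizes of Ji et al., we determine the threshold within a factor of 80 (Theorem 2). It can be smaller than the previously required $\sigma^2$ by an arbitrarily large factor.

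**The error of the capped method.** We find the exponent of its power-law tail in the small-stepsize limit (Theorem 3). There is a range of gains in which the typical squared gradient is $O(\epsilon)$ while its expectation is polynomially larger. We also show that $\kappa>\sigma^2/2$ is not sufficient (Corollary 1).

### 1.2 Related Work

**Adaptive batch sizes.** The norm test (Byrd et al., 2012) and Big Batch SGD (De et al., 2017) choose the batch using the current gradient. Balles et al. (2017) noticed the feedback that arises when an estimated gradient norm is used. The closest work is Jastrzębski (2026), which proves nonasymptotic bounds in expectation for an uncapped history rule. Our quadratic potential in Appendix B.2 is a local version of the Lyapunov function used there. Our results need stronger assumptions and are asymptotic. In return they give necessary conditions, and they cover gains at which the usual mean-square guarantee is false.

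**Volatility models.** If the iterate is held at a critical point, the noise level behaves like an ARCH or GARCH process (Engle, 1982; Bollerslev, 1986). Its logarithmic stability criterion is due to Nelson (1990), and the moment equation for its tail index to Kesten (1973). The first-moment threshold appears only once this process is coupled to the moving iterate.

**Stability and heavy tails of SGD.** Linear stability of SGD at interpolating minimizers was studied by Wu et al. (2018) and Chemnitz & Engel (2024). Random Hessians can also produce heavy tails (Gürbüzbalaban et al., 2021; Hodgkinson & Mahoney, 2021). The effects found here occur even when all sample Hessians coincide, and they persist as the stepsize vanishes. Our transfer of moment bounds from a linearized system follows the approach of Baxendale & Stroock (1988).

**Notations.** We write $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$. The average gradient over a batch $\mathcal S$ is $\nabla f_{\mathcal S}$. A superscript $+$ denotes the value after one epoch. Positive constants $c,C$ may change between occurrences.

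## 2 The Gain Threshold for Nonconvex Optimization

We consider the problem

$$\min_{x\in\mathbb R^d} f(x):=\mathbb E f(x;\xi),\qquad d\ge2. \tag{P}$$

Every batch consists of fresh independent samples.

### 2.1 Algorithms with History-Gradient Batch Sizes

The state is a pair $(x_s,r_s)$, where $r_s>0$ is a noise level. Fix $\omega\in[0,1)$ and a floor $0\le\delta\le\min\{1,r_0\}$. Epoch $s$ has three steps.

1. Draw a batch $\mathcal N$ of size $N_s=\lceil r_s^{-2}\rceil$. Put $z_0=x_s$ and $v_0=w_s:=\nabla f_{\mathcal N}(x_s)$.
2. Put $z_{t+1}=z_t-\eta v_t$ for $0\le t<m$. For $t\ge1$, the estimate $v_t$ uses a batch $\mathcal B_t$ of size $B$:
$$v_t=\begin{cases}v_0+\nabla f_{\mathcal B_t}(z_t)-\nabla f_{\mathcal B_t}(z_0)&\text{(SVRG)},\\ v_{t-1}+\nabla f_{\mathcal B_t}(z_t)-\nabla f_{\mathcal B_t}(z_{t-1})&\text{(SPIDER)}.\end{cases}$$
3. Put $x_{s+1}=z_m$ and
$$r_{s+1}^2=\max\Big\{\omega r_s^2+\frac{1-\omega}{\kappa m}\sum_{t<m}\|v_t\|^2,\ \delta^2\Big\}. \tag{1}$$

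The choice $\omega=0$, $\delta^2=\epsilon/(c_\epsilon\sigma^2)$ gives the online versions of AbaSVRG and AbaSPIDER. Taking $\delta=0$ removes the cap. The choice $m=1$, $\delta=0$, $\omega=g/(1+g)$, $\kappa=\sigma^2/g$ gives the mini-batch method of Jastrzębski (2026) with feedback parameter $g$. All results below cover both estimators and every $\omega$.

### 2.2 Assumptions and Definitions

Throughout, $\eta\le1/L$ and the following assumption holds.

**Assumption 1.**

1. Each $f(\cdot;\xi)$ is $C^2$, with $\|\nabla^2f(x;\xi)\|\le L$.
2. For some $\mu>0$, the variable $G(\xi)=\sup_x\|\nabla f(x;\xi)-\mu x\|$ has finite moments of all orders.
3. The vector $\nabla f(x;\xi)$ has a positive density on $\mathbb R^d$, bounded uniformly in $x$.
4. The Hessian of $f$ is invertible at every critical point.

Items 1–3 hold for smooth Lipschitz losses with weight decay, if each sample includes an arbitrarily small independent Gaussian linear term. Items 2 and 4 imply that there are finitely many critical points.

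At a critical point $x^*$, put $H=\nabla^2f(x^*)$, $\lambda_1=\lambda_{\min}(H)$ and $\Sigma=\operatorname{Cov}\nabla f(x^*;\xi)\succ0$. Let $Z\sim N(0,\Sigma)$.

**Definition 1.** The *amplification factor* at $x^*$ is
$$\Xi=\big(\omega+(1-\omega)\|Z\|^2/\kappa\big)^{1/2}.$$
The *critical gain* $\kappa_1(x^*)$ is the unique $\kappa$ with $\mathbb E\Xi=1$. For $\kappa>\kappa_1(x^*)$, let $p>1$ be the unique positive solution of $\mathbb E\Xi^p=1$.

Since $\mathbb E\Xi^2=1$ at $\kappa=\operatorname{tr}\Sigma$, Jensen's inequality gives $\kappa_1<\operatorname{tr}\Sigma\le\sigma^2$. For $\omega=0$,

$$\kappa_1=(\mathbb E\|Z\|)^2\ge\tfrac2\pi\operatorname{tr}\Sigma. \tag{2}$$

To see the inequality, write $\|Z\|^2=\sum s_ig_i^2$ with standard normal $g_i$. Cauchy–Schwarz then gives $\|Z\|\ge(\sum s_i)^{-1/2}\sum s_i|g_i|$.

### 2.3 Convergence Analysis for Small Stepsizes

**Theorem 1.** *Let $\delta=0$. Fix $m,B,\omega$, a tolerance $\iota\in(0,1)$, and a gain $\kappa$ that differs from $\kappa_1(x^*)$ at every critical point. Let $\mathcal M$ be the set of local minimizers with $\kappa_1(x^*)<\kappa$. There is $\eta_0>0$ such that the following holds for all $\eta\le\eta_0$ and all initial states.*

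1. *If $\mathcal M$ is empty, then almost surely $(x_s)$ is dense in $\mathbb R^d$.*
2. *Otherwise, $x_s$ converges almost surely to a point $x^*\in\mathcal M$, and each point of $\mathcal M$ is the limit with positive probability. Almost surely,*
$$\limsup_{s\to\infty}\frac{\log\|x_s-x^*\|}{sm}\le-(1-\iota)\,\eta\,\lambda_1(x^*).$$
*Moreover, $O(\epsilon^{-1}\log^5(1/\epsilon))$ samples are used before $\|\nabla f(x_s)\|^2\le\epsilon$ first holds, with a random implied constant.*

Three consequences deserve comment.

First, there is no gradual slowdown near the threshold. For every gain above it, small stepsizes give the rate of exact gradient descent with the same stepsize, up to the factor $1-\iota$.

Second, neither guess from the introduction is right. They correspond to $\mathbb E\Xi^2<1$ and $\mathbb E\log\Xi<0$. For isotropic noise in the plane and $\omega=0$, the criteria compare as follows.

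| Criterion | Threshold for $\kappa/\operatorname{tr}\Sigma$ |
|---|---|
| Log batch size drifts upward at $x^*$ | $0.561\ldots$ |
| **Iterates can converge to $x^*$** | $\pi/4=0.785\ldots$ |
| Noise variance contracts at $x^*$ | $1$ |

The gaps narrow when the noise is spread over many directions.

Third, the criterion uses only the noise at $x^*$. A gain chosen between the thresholds of two minimizers excludes the noisier one, even if it is the global minimizer.

The intuition is that the noise level occasionally bursts far above the gradient norm. A burst moves the iterate by about $\eta$ times the sum of the noise levels during it. This sum has finite mean exactly when $\mathbb E\Xi<1$, and then bursts average out. If $\mathbb E\Xi>1$, bursts that throw the iterate outward arrive at a rate of at least $\eta^a$ for some $a<1$. They overwhelm the contraction, which has order $\eta$.

### 2.4 Convergence Analysis for Standard Stepsizes

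At a local minimizer, put $J=(I-\eta H/2)^{-1}$ and

$$\nu=\frac1m\sum_{t<m}\operatorname{tr}\big(J(I-\eta H)^t\Sigma\big),\qquad \chi=\frac{\eta L}{1-\eta L/2}\sqrt{\frac{m'}B}.$$

Here $m'=m(m-1)/2$ for SVRG and $m'=m-1$ for SPIDER. The parameters in Corollaries 1 and 2 of Ji et al. satisfy $\chi\le2/7$.

**Theorem 2.** *Let $\delta=0$ and $\chi\le1/2$, and let $x^*$ be a local minimizer.*

1. *If $\kappa>\nu/(1-\chi)$, then $x_s$ converges almost surely to a critical point. The limit is $x^*$ with positive probability. On that event, convergence is linear and the sample bound of Theorem 1 holds.*
2. *If $\kappa<\nu/40$, then $\mathbb P(x_s\to x^*)=0$.*

Summing the geometric series gives $\nu\le2\operatorname{tr}(H^{-1}\Sigma)/(m\eta)$. For a fixed problem and AbaSVRG with $\eta=1/(4L)$ and $B=m^2$, the required gain therefore has order $1/m$. Earlier conditions stay above $\sigma^2$ for every $m$.

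## 3 Accuracy with a Capped Batch Size

We now restore the cap, so that $\delta^2=\epsilon/(c_\epsilon\sigma^2)$. As in Ji et al., the output $\hat x$ is uniform among the iterates $z_0,\dots,z_{m-1}$ of the first $S$ epochs.

**Theorem 3.** *Suppose that $f$ has a single critical point. The following bounds hold for all small $\epsilon$ and all $S\ge S_0(\epsilon)$, with constants independent of $\epsilon$, $S$ and $t$.*

1. *Let $\chi\le1/2$. If $\kappa>\nu/(1-\chi)$, then $\mathbb E\|\nabla f(\hat x)\|^2\le C\epsilon$. If $\kappa<\nu/(1+\chi)$, then $\mathbb E\|\nabla f(\hat x)\|^2\ge c\epsilon^b$ for some $b<1$.*
2. *Let $\kappa>\kappa_1$ and $1<q<p<a$. For each sufficiently small fixed $\eta$,*
$$c\,t^{-a}\le\mathbb P\big(\|\nabla f(\hat x)\|>t\sqrt\epsilon\big)\le C\,t^{-q},\qquad 1\le t\le c/\sqrt\epsilon .$$
3. *Let $\kappa<\kappa_1$. For each sufficiently small fixed $\eta$, we have $\mathbb P(\|\nabla f(\hat x)\|>c)\ge c$.*

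For $m=1$ we have $\chi=0$, so item 1 gives the exact mean-square threshold $\operatorname{tr}(J\Sigma)$. Item 2 applies to arbitrarily large gains and to Gaussian noise. In its setting, no constant gain gives the output an error bound of order $\sqrt\epsilon$ with logarithmic dependence on the failure probability.

**Corollary 1.** *Run AbaSVRG or AbaSPIDER on $f(x;\xi)=\frac\mu2\|x\|^2+\langle\xi,x\rangle$, where $\xi\sim N(0,\Sigma)$, $\Sigma\succ0$ and $\sigma^2=\operatorname{tr}\Sigma$. Fix $m,B,c_\beta$, take $\eta\mu$ sufficiently small, and let $\epsilon\to0$ with $S\ge S_0(\epsilon)$. If $c_\beta<1$, then $\mathbb E\|\nabla f(\hat x)\|^2/\epsilon\to\infty$. If $c_\beta<2/\pi$, then $\nabla f(\hat x)$ does not tend to zero in probability.*

Since $L$ may be any large multiple of $\mu$, this includes examples with $\eta=1/(4L)$. The remark of Ji et al. that $c_\beta>0.5$ suffices is therefore incorrect. Their convergence theorems are unaffected, because their hypothesis $\phi>0$ forces $c_\beta>1$.

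## 4 Conclusion

For small stepsizes, the first moment of the amplification factor decides whether history-gradient batch adaptation converges. The second moment decides whether the usual guarantee in expectation holds. We have not treated $d=1$ or the boundary case $\kappa=\kappa_1$. We also leave out finite sums whose snapshot gradient becomes exact once the batch covers the data. The constant $\eta_0$ is not explicit, and we give no useful bound on the time before linear convergence begins.

## References

- Anderson, T. W. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*, 1955.
- Balles, L., Romero, J., and Hennig, P. Coupling adaptive batch sizes with learning rates. *UAI*, 2017.
- Baxendale, P. H. and Stroock, D. W. Large deviations and stochastic flows of diffeomorphisms. *Probab. Theory Related Fields*, 1988.
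- Bobkov, S. G. and Chistyakov, G. P. Bounds on the maximum of the density for sums of independent random variables. *J. Math. Sci.*, 2014.
- Bollerslev, T. Generalized autoregressive conditional heteroskedasticity. *J. Econometrics*, 1986.
- Burkholder, D. L. Distribution function inequalities for martingales. *Ann. Probab.*, 1973.
- Byrd, R. H., Chin, G. M., Nocedal, J., and Wu, Y. Sample size selection in optimization methods for machine learning. *Math. Program.*, 2012.
- Chemnitz, D. and Engel, M. Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. arXiv preprint, 2024.
- De, S., Yadav, A., Jacobs, D., and Goldstein, T. Automated inference with adaptive batches. *AISTATS*, 2017.
- Engle, R. F. Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. *Econometrica*, 1982.
- Fang, C., Li, C. J., Lin, Z., and Zhang, T. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
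- Gürbüzbalaban, M., Şimşekli, U., and Zhu, L. The heavy-tail phenomenon in SGD. *ICML*, 2021.
- Hodgkinson, L. and Mahoney, M. W. Multiplicative noise and heavy tails in stochastic optimization. *ICML*, 2021.
- Jastrzębski, B. A stochastic gradient method with self-piloted sample sizes. arXiv:2612.28818, 2026.
- Ji, K., Wang, Z., Weng, B., Zhou, Y., Zhang, W., and Liang, Y. History-gradient aided batch size adaptation for variance reduced algorithms. *ICML*, 2020. arXiv:1910.09670.
- Johnson, R. and Zhang, T. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.
- Kesten, H. Random difference equations and renewal theory for products of random matrices. *Acta Math.*, 1973.
- Nelson, D. B. Stationarity and persistence in the GARCH(1,1) model. *Econometric Theory*, 1990.
- Wu, L., Ma, C., and E, W. How SGD selects the global minima in over-parameterized learning: A dynamical stability perspective. *NeurIPS*, 2018.

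# Technical Proofs

## A Useful Lemmas

Write $\|u\|_*=\|\Sigma^{-1/2}u\|$ and $\hat q=\min\{q,2\}$. We use four known facts.

- **(F1)** (Anderson, 1955.) For any norm, any vector $b$ and any centered Gaussian $Z$, the norm of $b+Z$ stochastically dominates that of $Z$.
- **(F2)** (Bobkov & Chistyakov, 2014.) If independent $X_1,\dots,X_N\in\mathbb R^d$ have densities bounded by $M$, then $N^{-1/2}\sum X_i$ has density bounded by $e^{d/2}M$.
- **(F3)** (Burkholder, 1973.) For $q>1$, martingale differences $d_i$ in $\mathbb R^d$ satisfy $\big\|\max_k\|\sum_{i\le k}d_i\|\big\|_q\le C\big(\sum_i\|d_i\|_q^{\hat q}\big)^{1/\hat q}$.
- **(F4)** For $d\ge2$ and $t\ge0$, we have $\mathbb E\log\|b+tZ\|_*\ge\mathbb E\log\max\{\|b\|_*,t\|Z\|_*\}$.

For (F4), note that $\log\|\cdot\|$ is subharmonic. Its mean over a sphere is also symmetric in the radius and the norm of the center. Apply this to $\Sigma^{-1/2}Z$, conditionally on its length.

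Constants in this appendix may depend on $\eta$, but not on $\delta$ or the state. Both estimators satisfy $\|v_t-w\|\le\eta L\sum_{i<t}\|v_i\|$. Hence

$$\|z_t-x\|\le C\|w\|,\qquad \max\{c\|w\|,\sqrt\omega\,r\}\le r^+\le\sqrt\omega\,r+C\|w\|+\delta. \tag{3}$$

By (F2), for every vector $b$,

$$\mathbb P(\|w-b\|\le t)\le C(t\sqrt N)^d. \tag{4}$$

In particular, all batch sizes are almost surely finite.

### A.1 The Dynamics near a Critical Point

Fix a critical point $x^*$. Put $u=x-x^*$, $y=(u,r)$, $|y|=\|u\|+r$ and $\ell(y)=\log\min\{|y|,1\}$.

**Lemma 1.** *For fixed $k$ and $q>0$, we have $\mathbb E|y_k|^q\le C|y_0|^q$ and $\mathbb E(\ell(y_k)-\ell(y_0))^2\le C$.*

*Proof.* It suffices to take $k=1$. We have $\|w\|\le L\|u\|+\|\nabla f_{\mathcal N}(x^*)\|$. By the Marcinkiewicz–Zygmund inequality, the last term has $L^q$ norm at most $CN^{-1/2}\le Cr$. With (3) and $\delta\le r$, this proves the first claim. It also controls the positive part of the increment of $\ell$.

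For the negative part, (3) gives $|y_1|\ge c(\|u\|+\|w\|)$. If $\|u\|\ge|y_0|/2$, then $|y_1|\ge c|y_0|$. Otherwise $\sqrt N\le C/\min\{|y_0|,1\}$, and (4) gives $\mathbb P(|y_1|\le t\min\{|y_0|,1\})\le Ct^d$. ∎

We next define the *limit chain* $Y=(u,r)$, with a floor $\bar\delta\in[0,r]$. In each epoch, draw a fresh $Z$ and independent matrices $H_t=\nabla^2f_{\mathcal B_t}(x^*)$. Put

$$w=Hu+rZ,\qquad v_t=M_tw,\qquad u^+=u-\eta\sum_{t<m}v_t,$$

and update $r$ by (1) with floor $\bar\delta$. Here $M_0=I$, and

$$M_t=I-\eta H_t\sum_{i<t}M_i\quad\text{(SVRG)},\qquad M_t=(I-\eta H_t)M_{t-1}\quad\text{(SPIDER)}.$$

In both cases $\mathbb EM_t=(I-\eta H)^t$. The update is positively homogeneous in $(Y,\bar\delta)$.

In the following definitions, suprema and infima run over $|Y_0|=1$. We call $x^*$:

- *$q$-stable with rate $\alpha>0$* if $\sup\||Y_k|\|_q\le Ce^{-\alpha k}$ with floor zero;
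- *$q$-unstable* if $\inf\mathbb E|Y_k|^q\to\infty$, uniformly over floors;
- *repelling* if $\inf\mathbb E\log|Y_k|\to\infty$ with floor zero, and *uniformly repelling* if this holds uniformly over floors.

**Lemma 2.** *In each case below, there is $\rho>0$ such that the algorithm satisfies the stated bound whenever $|y_0|\le\rho$.*

*(a) If $x^*$ is $q$-stable with rate $\alpha$, if $0<\alpha'<\alpha$, and if $k$ is fixed and large, then $\mathbb E|y_k|^q\le e^{-q\alpha'k}|y_0|^q+C\delta^q$.*

*(b) If $x^*$ is $q$-unstable, then $\mathbb E\min\{|y_k|,R|y_0|\}^{q_0}\ge2|y_0|^{q_0}$ for some $k$, $R\ge1$ and $q_0\in(0,q)$.*

*(c) If $x^*$ is repelling and $\delta=0$, then $\mathbb E\ell(y_k)\ge\ell(y_0)+1$ for some $k$. If it is uniformly repelling, this holds for all $\delta$.*

*Proof.* Consider scales $h\to0$ and states with $y_0/h\to Y_0=(u,r)$ and $\delta/h\to\bar\delta$. Then $N\to\infty$ and $1/(h\sqrt N)\to r$. Write

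$$w=\big(\nabla f_{\mathcal N}(x)-\nabla f_{\mathcal N}(x^*)\big)+\nabla f_{\mathcal N}(x^*).$$

After division by $h$, the first term has mean tending to $Hu$ and variance $O(1/N)$. The second tends in law to $rZ$ by the central limit theorem.

For fixed inner samples, differentiability at $x^*$ shows that $v_t/h$ converges to $M_t$ times the limit of $w/h$. Thus $y_1/h\Rightarrow Y_1$. This holds along every convergent sequence of rescaled states, so induction gives $y_k/h\Rightarrow Y_k$. Take $h=|y_0|$. By Lemma 1, moments converge as well, and $\mathbb E\ell(y_k)-\ell(y_0)\to\mathbb E\log|Y_k|$.

For (a), take $k$ with $\sup\mathbb E|Y_k|^q<e^{-q\alpha'k}$. There are $K,\rho$ such that the bound holds without its last term when $K\delta\le|y_0|\le\rho$. Otherwise, counterexamples with $|y_0|\to0$ and $\delta/|y_0|\to0$ would have a rescaled subsequence contradicting the convergence above. Lemma 1 covers $|y_0|\le K\delta$.

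For (b), take $k$ with $\inf\mathbb E|Y_k|^q\ge5$. The moments of order $2q$ are uniformly bounded, so some $R$ gives $\inf\mathbb E\min\{|Y_k|,R\}^q\ge4$. For $q_0$ close to $q$, the infimum with exponent $q_0$ is at least 3. The same subsequence argument finishes the proof.

For (c), take $k$ with $\inf\mathbb E\log|Y_k|\ge2$ and argue in the same way. ∎

**Lemma 3.** *In the setting of Lemma 2(a),*
$$\mathbb P\big(\max_{s\le S}|y_s|>\rho\big)\le C(|y_0|^q+S\delta^q).$$
*If $\delta=0$, then $\limsup s^{-1}\log|y_s|\le-\alpha'$ almost surely on the event that $|y_s|\le\rho$ for all $s$.*

*Proof.* Let $A_j$ be the event that $|y_s|\le\rho$ for all $s\le jk$, and let $e_j=\mathbb E[|y_{jk}|^q;A_j]$. Then $e_{j+1}\le e^{-q\alpha'k}e_j+C\delta^q$. By Lemma 1,
$$\mathbb E\big[\max_{jk\le s\le(j+1)k}|y_s|^q;A_j\big]\le Ce_j.$$
Markov's inequality and summation prove the first claim. The Borel–Cantelli lemma proves the second. ∎

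### A.2 From Local to Global Behavior

The *$\rho$-core* of a critical point is the set $\{|y|\le\rho\}$. Let $\mathcal K(\rho,D)$ be the set of states with $\|x\|+\sqrt\omega\,r\le D$ that lie in no $\rho$-core.

**Lemma 4.** *(a) For each $q\ge1$, $\||y_k|\|_q\le Ce^{-ck}|y_0|+C$.*

*(b) Fix $\rho,D,\rho'>0$ and $x^\circ\in\mathbb R^d$. There are $k_0$ and $c>0$ such that, for all small $\delta\ge0$ and all initial states in $\mathcal K(\rho,D)$,*
$$\mathbb P\big(\|x_{k_0}-x^\circ\|+r_{k_0}\le\rho'\big)\ge c.$$

*Proof.* Let $\Gamma$ be twice the sum of $G(\xi)$ over the inner samples. Both estimators satisfy $\|v_t-w-\mu(z_t-x)\|\le\Gamma$. Since $\mu\le L$, it follows that

$$x^+=x-\frac{1-(1-\eta\mu)^m}{\mu}\,w+b(w),\qquad\|b(w)\|\le m\eta\Gamma, \tag{5}$$

where $b$ is continuous. Also $\|w-\mu x\|_q\le C$. Hence $\|x_{s+1}\|_q\le(1-\eta\mu)^m\|x_s\|_q+C$, and (3) gives (a).

For (b), we use the following observation. For fixed $N$, the probability that $(w,x^+)$ lies in a given open set is lower semicontinuous in $x$, by Fatou's lemma. If it is always positive, it is therefore bounded below for bounded $x$ and $N$. We proceed in three stages.

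*First epoch.* If $N$ exceeds a large constant, then $r<\rho/2$. Thus $x$ is away from all critical points, and $\|\nabla f(x)\|\in[c,C]$. Chebyshev's inequality gives $\|w\|\in[c/2,2C]$ with probability at least $1/2$. For smaller $N$, the observation bounds $\mathbb P(1<\|w\|<2)$ below. On either event, $x_1,r_1,N_1$ are bounded by (3).

*Second epoch.* For fixed inner samples, (5) and Brouwer's theorem show that $w\mapsto x^+$ is onto. Since $w$ has full support, for each $(x,N)$ the event
$$\{\|x^+-x^\circ\|<\rho'/3,\ 1/j<\|w\|<j\}$$
has probability greater than $1/j$ for some $j$. By lower semicontinuity and compactness, one $j$ works for all bounded $(x,N)$. On this event $r_2$ and $N_2$ are bounded.

*Remaining epochs.* Choose $k'\ge1$ so that $\omega^{k'/2}r_2\le\rho'/3$. Require $c'<\|w\|<2c'$ for the next $k'$ epochs. This keeps $N$ bounded, so its probability is bounded below. For small $c'$ and $\delta$, (3) gives the claim with $k_0=k'+2$. ∎

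**Lemma 5.** *Let $\delta=0$.*

*(a) Almost surely, either $(x_s,r_s)\to(x^*,0)$ for some critical point $x^*$, or $(x_s)$ is dense.*

*(b) A repelling point is the limit with probability zero.*

*(c) Suppose $x^*$ is $q$-stable with rate $\alpha$. Then $(x_s)$ converges almost surely, and its limit is $x^*$ with positive probability. On that event, $\limsup s^{-1}\log|y_s|\le-\alpha$ and the sample bound of Theorem 1 holds.*

*Proof.* (a) Take $\rho,D$ rational. Suppose some $\mathcal K(\rho,D)$ is visited infinitely often. By Lemma 4(b) and Lévy's zero–one law, so is every neighborhood of every $(x^\circ,0)$. Then $(x_s)$ is dense.

Suppose instead that each $\mathcal K(\rho,D)$ is visited finitely often. Lemma 4(a) and Fatou's lemma give $\liminf(\|x_s\|+r_s)<\infty$. So, for each $\rho$, some $\rho$-core is visited infinitely often. By (3), the state preceding such a visit has $\|x-x^*\|\le C\rho$ and $\sqrt\omega\,r\le\rho$. For small $\rho$, the core can therefore be entered only from a fixed set $\mathcal K(\rho,D)$. Hence the chain eventually stays in that core. Let $\rho\to0$.

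(b) Suppose the chain stays in the core of Lemma 2(c) from time $s_0$ on. Then $\ell(y_{s_0+jk})$ has drift at least 1, and its increments have bounded conditional variance. By the martingale strong law it tends to infinity. This contradicts $\ell\le0$.

(c) By Lemma 3, from a small neighborhood of $(x^*,0)$ the chain converges to $(x^*,0)$ with probability at least $1/2$. Since $r_0>0$, the initial state lies in some $\mathcal K(\rho,D)$. So this neighborhood is reached with positive probability. In the dense case of (a), it is visited infinitely often. Lévy's law then forces convergence, so that case has probability zero. For the rate, apply Lemma 3 from every starting time and let $\alpha'\uparrow\alpha$.

For the sample bound, let $g_s=\|\nabla f(x_s)\|$ and $t\le1/2$. Conditionally on the past, (4) and Chebyshev's inequality give
$$\mathbb P(\|w_s\|<tg_s)\le C\min\{t^2g_s^2N_s,\ (g_s^2N_s)^{-1}\}\le Ct.$$
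Thus $\|w_s\|\ge s^{-2}g_s$ eventually, and so $N_{s+1}\le1+Cs^4/g_s^2$. Linear convergence gives $g_s^2\le\epsilon$ within $O(\log(1/\epsilon))$ epochs. Summing the batch sizes up to the first such epoch proves the bound. ∎

## B Proofs for Results in Section 2

By Lemma 5, it remains to classify critical points using the limit chain. All variables in this appendix refer to that chain.

### B.1 Proof of Theorem 1

Let $\gamma=m\eta$ be small. In this subsection, constants do not depend on $\gamma$ unless they carry it as a subscript. We have $M_t=I+O(\gamma)$ surely. With $\bar M=m^{-1}\sum_tM_t$ and $T=(I-\eta H)^m$,
$$u^+=u-\gamma\bar Mw,\qquad\mathbb E[u^+\mid Y]=Tu.$$
Before the floor is applied, $r^+=(1+O(\gamma))\hat r$, where
$$\hat r=\big(\omega r^2+(1-\omega)\|Hu+rZ\|^2/\kappa\big)^{1/2}.$$

The first lemma shows how the noise level grows.

**Lemma 6.** *If $a>0$ and $\mathbb E\Xi^a>1$, there are $R,c>0$ such that, for small $\gamma$ and every floor,*
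$$\mathbb E[(r^+)^a;\|Z\|\le R]\ge r^a+c|Y|^a.$$
*In particular, $x^*$ is $a$-unstable.*

*Proof.* If $r>0$, then (F1) gives $\mathbb E\hat r^a\ge r^a\mathbb E\Xi^a>r^a$. If $r=0$ and $u\ne0$, then $\hat r>0$. So the continuous function $\mathbb E\hat r^a-r^a$ has a positive minimum on $\{|Y|=1\}$. Take $R$ large and $\gamma$ small, and use homogeneity. A floor only increases $r^+$. Finally, $\mathbb Er_1^a\ge c|Y_0|^a$ and $\mathbb Er_{k+1}^a\ge(1+c)\mathbb Er_k^a$. ∎

The second lemma shows that noise pushes the logarithm of the distance upward. Define
$$\varsigma=\frac{\gamma r}{\|u\|_*},\qquad\varphi(u)=\frac{u^\top\Sigma^{-1}Hu}{\|u\|_*^2},\qquad h(\varsigma)=\mathbb E\log^+(\varsigma\|Z\|_*/2).$$
The function $\varphi$ is bounded. The function $h$ is increasing, and positive for $\varsigma>0$.

**Lemma 7.** *For $u\ne0$,*
$$\mathbb E\log\frac{\|u^+\|_*}{\|u\|_*}\ge h(\varsigma)-\gamma\varphi(u)-C\gamma\min\{1,\varsigma+\gamma\}.$$
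*For every $Y\ne0$, we also have $\mathbb E\log\|u^+\|\ge\log(\|u\|+\gamma r)-C$.*

*Proof.* Condition on $\bar M$ and put $u'=u-\gamma\bar MHu$. Then $\bar M^{-1}u^+=\bar M^{-1}u'-\gamma rZ$. By (F4),
$$\mathbb E\log\|\bar M^{-1}u^+\|_*\ge\mathbb E\log\max\{\|\bar M^{-1}u'\|_*,\ \gamma r\|Z\|_*\}.$$
This proves the second claim.

For the first, normalize $\|u\|_*=1$. The right side is at least $\log\|\bar M^{-1}u'\|_*+h(\varsigma)$. The function $g(v)=\log(\|v\|_*/\|\bar M^{-1}v\|_*)$ satisfies $|g|\le C\gamma$ and $\|\nabla g(v)\|\le C\gamma/\|v\|$. Hence $\mathbb E|g(u^+)-g(u')|\le C\gamma\min\{1,\varsigma\}$. It remains to use $\log\|u'\|_*=-\gamma\varphi(u)+O(\gamma^2)$. ∎

The third lemma shows that the chain follows gradient descent above the threshold. Put $n=\lceil1/\gamma\rceil$.

**Lemma 8.** *Let $\kappa>\kappa_1$ and $1<q<p$, with floor zero. There is $\varrho<1$ such that, for $k\le n$,*
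$$\|u_k\|_q\le C(\|u_0\|+\gamma r_0),\qquad\|r_k\|_q\le\varrho^kr_0+C(\|u_0\|+\gamma r_0),$$
$$\mathcal E:=\Big\|\max_{k\le n}\|u_k-T^ku_0\|\Big\|_q\le C\big(\gamma r_0+\gamma^{1-1/\hat q}\|u_0\|\big).$$

*Proof.* We have $\hat r\le r\Xi+C\|u\|$ and $\|\Xi\|_q<1$. So $\|r_{k+1}\|_q\le\varrho\|r_k\|_q+C\|u_k\|_q$ for some $\varrho<1$. With $U=\max_{k\le n}\|u_k\|_q<\infty$, this gives $\|r_k\|_q\le\varrho^kr_0+CU$.

For $k\le n$ we have $\|T^{\pm k}\|\le C$. The process $T^{-k}u_k$ is a martingale whose increments have $L^q$ norm at most $C\gamma(\varrho^kr_0+U)$. By (F3),
$$\mathcal E\le C\gamma r_0+C\gamma^{1-1/\hat q}U.$$
Also $U\le C\|u_0\|+\mathcal E$. Since $\hat q>1$, the term containing $U$ can be absorbed for small $\gamma$. All three claims follow. ∎

**Proposition 1.** *For all sufficiently small $\gamma$, the following statements hold.*

*(i) If $\kappa<\kappa_1$, then $x^*$ is uniformly repelling.*

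*(ii) If $\kappa>\kappa_1$, $\lambda_1>0$ and $q\in(1,p)$ is fixed, then $x^*$ is $q$-stable with rate $(1-\iota)\gamma\lambda_1$.*

*(iii) If $\kappa>\kappa_1$ and $\lambda_1<0$, then $x^*$ is repelling.*

In (i) and (iii) we start from epoch 1. By Lemma 7, $u_k\ne0$ almost surely for $k\ge1$, and $\mathbb E\log\|u_1\|\ge-C_\gamma$ when $|Y_0|=1$.

*Proof of (i).* Since $\mathbb E\Xi>1$, we can choose $a\in(0,1)$ with $\mathbb E\Xi^a>1$. Put $\psi=\min\{1,\varsigma\}^a$ and normalize $\|u\|_*=1$.

Suppose that $\varsigma,\gamma\le\varsigma_0$, where $\varsigma_0$ is a small constant. On $\{\|Z\|\le R\}$ we have $\|u^+\|_*\le1+C\varsigma_0$ and $\gamma r^+\le C\varsigma_0\le1$. Lemma 6 gives
$$\mathbb E\psi^+\ge\frac{\gamma^a(r^a+c|Y|^a)}{(1+C\varsigma_0)^a}\ge\psi+c'\gamma^a,$$
where the last step uses $|Y|\ge\max\{r,c\}$.

Now put $\Phi=\log\|u\|_*+\frac12h(\varsigma_0)\psi$. By Lemma 7,
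$$\mathbb E\Phi^+-\Phi\ge\begin{cases}c\gamma^a-C\gamma,&\varsigma\le\varsigma_0,\\ \frac12h(\varsigma_0)-C\gamma,&\varsigma>\varsigma_0.\end{cases}$$
Both bounds are positive for small $\gamma$, because $a<1$. Since $\psi$ is bounded, $\mathbb E\log\|u_k\|\ge c_\gamma k-C_\gamma$ for every floor. ∎

*Proof of (ii).* Use the norm $V(Y)=\|u\|+\gamma^{1/\hat q}r$. If $V(Y_0)=1$, Lemma 8 gives
$$\|V(Y_n)\|_q\le\|T^n\|+C\gamma^{1-1/\hat q}+\varrho^n+C\gamma^{1/\hat q}\le e^{-\lambda_1}+o(1).$$
Iterate over blocks of $n$ epochs, using homogeneity and $n\gamma\to1$. ∎

*Proof of (iii).* We show that bursts remove the chain from the slow directions of the saddle much faster than they return it there.

Since $p>1$, we have $2-1/p<\min\{p,2\}$. We can therefore choose $a>p$ and $1<q<\min\{p,2\}$ with

$$q-1>1-1/a. \tag{6}$$

Let $\Pi$ be the orthogonal projection onto the $\lambda_1$-eigenspace of $H$, and put $\theta(u)=\|\Pi u\|/\|u\|$. On this eigenspace $\varphi=\lambda_1$. So there is $\theta_0<1$ such that $\varphi(u)\le\lambda_1/2$ whenever $\theta(u)\ge\theta_0$.

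Divide time into blocks of $n$ epochs, and denote the initial state of the current block by $(u_0,r_0)$. Call a state *calm* if $r\le\gamma^{-1/q}\|u\|$, and call a block calm if its initial state is. For a calm block, normalize $\|u_0\|=1$. Lemma 8 then gives

$$\mathbb E\max_{k\le n}\|u_k-T^ku_0\|^q\le C\gamma^{q-1},\qquad\|r_n\|_q\le C. \tag{7}$$

Fix $c_0,C_0>0$ such that $\|T^ku_0\|\in[2c_0,C_0/2]$ for all $k\le n$.

*Step 1: almost all blocks are calm.* By (7) and Markov's inequality, a calm block is followed by a non-calm one with probability at most $C\gamma^{q-1}$.

For an arbitrary block, normalize $\|u_0\|+\gamma r_0=1$. Lemmas 7 and 8 give $\mathbb E\log\|u_n\|\ge-C$, $\mathbb E\|u_n\|\le C$ and $\mathbb Er_n\le C$. Thus $r_n/\|u_n\|$ is tight, uniformly in $\gamma$ and the state. For small $\gamma$, the next block is therefore calm with probability at least $1/2$.

It follows that block $j$ is non-calm with probability at most $C\gamma^{q-1}+2^{-j}$.

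*Step 2: in a calm block, $\mathbb E\|\Pi u_n\|\ge c\gamma^{1-1/a}$.* Let $A=c_1\gamma^{-1/a}$, with $c_1$ a small constant. Let $\tau$ be the first $k$ with $r_k>A$ or $\|u_k\|\notin[c_0,C_0]$.

For $k<\tau$ and small $\gamma$, we have $|Y_k|\le2A$. Thus $r_{k+1}\le C_1A$ on $\{\|Z\|\le R\}$, with $C_1$ independent of $c_1$. By Lemma 6, $\min\{r_k,C_1A\}^a$ has drift at least $c\,c_0^a$ before $\tau$. Hence $\mathbb E\tau\le CA^a\le n/4$ for small $c_1$. With (7), this shows that some $k<n$ has $r_k>A$ with probability at least $1/2$.

Consider the increment of the martingale $\Pi T^{-k}u_k$ after the first such $k$. Given the past and $\bar M$, it is Gaussian, with standard deviation at least $c\gamma A$ in some direction. So the martingale reaches norm $c\gamma A$ by time $n$ with probability at least $1/4$. Doob's maximal inequality gives $\mathbb E\|\Pi u_n\|\ge c\gamma A$.

*Step 3: almost all blocks have $\theta(u_0)\ge\theta_0$.* In a calm block, put $\bar u=T^nu_0$ and $\Delta=u_n-\bar u$, so that $\mathbb E\Delta=0$. We have
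$$\theta(u_n)\ge\frac{\|\Pi u_n\|}{\|\bar u\|}-\frac{\|\Pi\bar u\|\langle\bar u,\Delta\rangle}{\|\bar u\|^3}-C\|\Delta\|^q.$$
For $\|\Delta\|\le c_0$, this follows by expanding $1/\|u_n\|$ and using $q<2$. For larger $\Delta$, both fractions are $O(\|\Delta\|)$, and $q>1$.

Take expectations. Jensen's inequality, Step 2 and (7) give
$$\mathbb E\theta(u_n)\ge\max\{\theta(\bar u),\ c\gamma^{1-1/a}\}-C\gamma^{q-1}.$$
Always $\theta(\bar u)\ge\theta(u_0)$. If $\theta(u_0)<\theta_0$, the spectral gap of $H$ above $\lambda_1$ gives $\theta(\bar u)\ge(1+c)\theta(u_0)$. Therefore
$$\mathbb E\theta(u_n)-\theta(u_0)\ge c\gamma^{1-1/a}\mathbf 1\{\theta(u_0)<\theta_0\}-C\gamma^{q-1}.$$

Sum over $K$ blocks, using $0\le\theta\le1$ and Step 1 for the non-calm blocks. Call a block *good* if it is calm and $\theta(u_0)\ge\theta_0$. The expected number of other blocks is at most
$$C_\gamma+CK\gamma^{(q-1)-(1-1/a)}.$$
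By (6), the coefficient of $K$ tends to zero with $\gamma$.

*Step 4: growth.* By Lemma 7, every block changes $\log\|u\|_*$ by at least $-C$ in expectation. In a good block, $\theta(T^ku_0)\ge\theta_0$ for all $k\le n$. Lemma 8 then gives $\mathbb E\varphi(u_k)\le\lambda_1/2+o(1)$ and $\mathbb E\min\{1,\varsigma_k\}=o(1)$, uniformly in $k\le n$. By Lemma 7, a good block gains at least $|\lambda_1|/2-o(1)$. Together with Step 3, this gives $\mathbb E\log\|u_k\|\ge c\gamma k-C_\gamma$. ∎

*Proof of Theorem 1.* Choose $\eta_0$ so that Proposition 1 applies at each of the finitely many critical points. Every point of $\mathcal M$ is then $q$-stable for some $q>1$, with rate $(1-\iota)m\eta\lambda_1$. Every other critical point is repelling. Lemma 5 gives all the claims. ∎

### B.2 Proof of Theorem 2

Theorem 2 follows from Lemma 5 and the next proposition.

**Proposition 2.** *Let $H\succ0$ and $\chi\le1/2$. Then $x^*$ is 2-stable if $\kappa>\nu/(1-\chi)$, 2-unstable if $\kappa<\nu/(1+\chi)$, and repelling if $\kappa<\nu/40$.*

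*Proof.* Put $z_t=u-\eta\sum_{i<t}v_i$. Then $v_t=Hz_t+rZ+\zeta_t$, where
$$\zeta_t=-\eta(H_t-H)\sum_{i<t}v_i\ \ \text{(SVRG)},\qquad\zeta_t=-\eta\sum_{i=1}^t(H_i-H)v_{i-1}\ \ \text{(SPIDER)}.$$
For sequences, write $\|v\|^2=\sum_{t<m}\|v_t\|^2$. Conditionally on $w$, and for any $b>0$,

$$\|J\|^2\,\mathbb E\|\zeta\|^2\le\chi^2\,\mathbb E\|v\|^2,\qquad\|J\|^2\,\mathbb E[\|\zeta\|^2;\|v\|\le b]\le\chi^2b^2. \tag{8}$$

The first bound follows from $\mathbb E\|(H_i-H)e\|^2\le L^2\|e\|^2/B$. We use Cauchy–Schwarz for SVRG and orthogonality of martingale increments for SPIDER. For the second bound, multiply each term containing $H_i-H$ by the predictable indicator of $\{\sum_{j<i}\|v_j\|^2\le b^2\}$. This leaves $\zeta$ unchanged on $\{\|v\|\le b\}$, and the same calculation applies.

*Second moments.* Since $J(I-\eta H/2)=I$,
$$z_{t+1}^\top JHz_{t+1}-z_t^\top JHz_t=-2\eta\|v_t\|^2+2\eta\langle J(rZ+\zeta_t),v_t\rangle.$$
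Also $\mathbb E\langle JrZ,v_t\rangle=r^2\operatorname{tr}(J(I-\eta H)^t\Sigma)$. Define
$$W(Y)=\frac{u^\top JHu}{2m\eta}+\frac{\nu r^2}{1-\omega},\qquad\mathcal V=\frac1m\mathbb E\|v\|^2.$$
Sum over $t$ and use (1) and (8). With floor zero, we obtain
$$\big|\mathbb EW(Y^+)-W(Y)-(\nu/\kappa-1)\mathcal V\big|\le\chi\mathcal V.$$
Moreover, $W$ is comparable to $|Y|^2$, and $\mathcal V\ge(\|Hu\|^2+r^2\operatorname{tr}\Sigma)/m\ge cW$. Thus $\mathbb EW$ decays geometrically if $\nu/\kappa<1-\chi$, and grows geometrically if $\nu/\kappa>1+\chi$. A floor only increases $W(Y^+)$, so the growth holds for every floor.

*Logarithmic growth.* Fix $w\ne0$ and put $\bar v_t=(I-\eta H)^tw$. Let $D_t=v_t-\bar v_t$ and $S_t=\sum_{i<t}D_i$. Then $D_t+\eta HS_t=\zeta_t$, and therefore
$$\sum_t\langle JD_t,\zeta_t\rangle=\|D\|^2+\tfrac\eta2S_m^\top JHS_m\ge\|D\|^2.$$
Hence $\|v-\bar v\|\le\|J\|\|\zeta\|$. For $0<s\le1/2$, Markov's inequality and (8) give $\mathbb P(\|v\|\le s\|\bar v\|)\le4\chi^2s^2$. Integrating against $ds/s$ yields
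$$\mathbb E\log\|v\|^2\ge\log\|\bar v\|^2-\log4-\chi^2.$$

Put $Q=m^{-1}\sum_tM_t^\top M_t$ and $\bar Q=m^{-1}\sum_t(I-\eta H)^{2t}$. For $0\le b\le1$ we have $\sum_{t<m}b^{2t}\ge(1+b)^{-1}\sum_{t<m}b^t$, so $\operatorname{tr}(\bar Q\Sigma)\ge\nu/2$. A standard normal $g$ has $\mathbb E\log g^2>-1.28$. Apply the preceding bound with $w=Z$, diagonalize $Z^\top\bar QZ$, and use concavity of the logarithm. This gives
$$\mathbb E\log Z^\top QZ\ge\log(\nu/2)-1.28-\log4-\tfrac14>\log(\nu/40).$$

Finally, use (F1) conditionally on $Q$, and concavity once more. For $\kappa<\nu/40$,
$$\mathbb E\log\frac{r^+}r\ge\frac12\mathbb E\log\Big(\omega+(1-\omega)\frac{Z^\top QZ}\kappa\Big)\ge\frac{1-\omega}2\,\mathbb E\log\frac{Z^\top QZ}\kappa>0.$$
By (F4), $\mathbb E\log r_1\ge-C$ when $|Y_0|=1$. So $x^*$ is repelling. ∎

## C Proofs for Results in Section 3

We return to the algorithm, and constants may again depend on $\eta$. The single critical point $x^*$ is a nondegenerate minimizer. Assumption 1 therefore gives
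$$c\|x-x^*\|\le\|\nabla f(x)\|\le L\|x-x^*\|\quad\text{for all }x.$$
Let $\pi_S$ be the average of the laws of $y_0,\dots,y_{S-1}$, and let $P^k$ be the $k$-epoch transition operator. If $\sup_s\mathbb E|V(y_s)|<\infty$, telescoping gives

$$\pi_S(P^kV-V)\to0\qquad(S\to\infty). \tag{9}$$

**Lemma 9.** *For small $\delta>0$ and all $S\ge S_0(\delta)$, the following bounds hold.*

*(a) If $x^*$ is $q$-stable with $q\ge1$, then $\mathbb E\|\nabla f(\hat x)\|^q\le C\delta^q$.*

*(b) If $x^*$ is $q$-unstable, then $\mathbb P(\|\nabla f(\hat x)\|>cA)\ge c(\delta/A)^{q_0}$ for all $A\in[\delta,\rho]$, with $q_0<q$ and $\rho$ from Lemma 2(b).*

*(c) If $x^*$ is uniformly repelling, then $\mathbb P(\|\nabla f(\hat x)\|>c)\ge c$.*

*Proof.* (a) Let $V=|y|^q$. Take $k$ large and combine Lemma 2(a) with Lemma 4(a). For a suitable $\mathcal K=\mathcal K(\rho,D)$,
$$P^kV\le\tfrac12V+C\delta^q+C\mathbf 1_{\mathcal K}.$$

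By Lemmas 3 and 4(b), a visit to $\mathcal K$ is followed, with probability at least $c$, by $\lfloor c\delta^{-q}\rfloor$ consecutive epochs in the core, beginning $k_0$ epochs later. Each epoch is counted in this way by at most $k_0$ visits. Indeed, such a visit must be among the $k_0$ epochs preceding the latest entry into the core. Counting epochs gives $\pi_S(\mathcal K)\le C\delta^q$ for large $S$.

By (9), $\pi_S(V)\le C\delta^q$. By (3) and the proof of Lemma 1, each inner iterate satisfies $\mathbb E[\|z_t-x^*\|^q\mid y]\le C|y|^q$. This proves (a).

For (b) and (c), we may assume $\rho\le1$. We first relate $|y|$ to the output. If $|y|>A$ with $A\le1$, then either $\|z_0-x^*\|>A/2$ or $r>A/2$. In the second case, (4) shows that $z_1=z_0-\eta w$ is at distance greater than $cA$ from $x^*$ with probability at least $1/2$. The point $z_1$ is a candidate output in this epoch or, if $m=1$, in the next. Hence

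$$\mathbb P(\|\nabla f(\hat x)\|>cA)\ge c\,\pi_S(|y|>A)-1/S. \tag{10}$$

(b) Let $V=\min\{|y|,RA\}^{q_0}$. Since $|y|\ge\delta$, Lemma 2(b) gives $P^kV-V\ge\delta^{q_0}$ on $\{|y|\le A\}$. Elsewhere $P^kV-V\ge-(RA)^{q_0}$. The convergence in (9) is uniform over $A\le\rho$, so $\pi_S(|y|>A)\ge c(\delta/A)^{q_0}$. Apply (10).

(c) The function $\ell$ takes values in $[\log\delta,0]$. Its $k$-epoch drift is at least 1 in the core by Lemma 2(c), and at least $-C$ elsewhere by Lemma 1. By (9), $\pi_S(|y|>\rho)\ge c$. Apply (10). ∎

*Proof of Theorem 3.* Recall that $\delta$ is a constant multiple of $\sqrt\epsilon$.

Item 1 follows from Proposition 2 and Lemma 9. Use part (a) with $q=2$ for the upper bound, and part (b) with $A=\rho$ for the lower bound. The exponent is $b=q_0/2<1$.

In item 2, the point $x^*$ is $q$-stable by Proposition 1(ii) and $a$-unstable by Lemma 6. The upper bound follows from Lemma 9(a) and Markov's inequality. The lower bound follows from Lemma 9(b) with $A=Ct\sqrt\epsilon$, for a sufficiently large $C$.

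Item 3 follows from Proposition 1(i) and Lemma 9(c). ∎

*Proof of Corollary 1.* Assumption 1 holds with $L=\mu$. As $\eta\mu\to0$, we have $\chi\to0$ and $\nu\to\operatorname{tr}\Sigma=\sigma^2$. The first claim is therefore Theorem 3(1). The second follows from (2) and Theorem 3(3). ∎
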